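# FINITE CONVERGENCE AND OPTIMAL CONVERGENCE EXPONENTS IN JOINTLY CONSTRAINED BICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This paper sharpens the convergence theorem of Al-Khayyal and Falk for minimizing $f(x)+x^Ty+g(y)$, with $x,y\in\mathbb R^n$ and $f,g$ convex and continuous, over a compact convex set. We consider branch-and-bound methods that use their convex envelope bounds on boxes. We give a first order condition that is necessary and sufficient for finitely many boxes to prove exact optimality. We also give an acceleration procedure which, supplied with exact stationary points, stops finitely whenever the condition holds. For piecewise quadratic objectives over polytopes, which include the jointly constrained bilinear programs, we determine the best possible convergence exponent of each individual problem. It is a half-integer $\tau\le n/2$ given by a rank formula. A tolerance $\epsilon$ requires at least $c\,\epsilon^{-\tau}$ boxes, and a branching scheme that is not told $\tau$ reaches it with $\epsilon^{-\tau-o(1)}$ convex subproblems. With unfavorable tie-breaking, the original branching rule can be polynomially slower.

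**Introduction.** A basic model for spatial branch-and-bound is the jointly constrained biconvex program

$$\text{minimize } f(x)+x^Ty+g(y)\quad\text{subject to } (x,y)\in S\cap\Omega, \tag{1}$$

where $f$, $g$ and $S$ are convex and $\Omega$ is a box. Al-Khayyal and Falk [1], building on Falk and Soland [11], bounded (1) on a box by replacing each product $x_iy_i$ with its convex envelope (see also McCormick [13]). They branched at the solution of the relaxed problem and proved convergence in the limit. They gave no rate, and they asked whether an acceleration procedure can make the method finite on special classes of problems.

Finiteness has since been obtained when solutions lie at extreme points. Shectman and Sahinidis [17] treated separable concave programs by branching at the incumbent. Al-Khayyal and Sherali [2] showed how to augment convergent algorithms for problems with extreme point solutions. Joint constraints destroy the extreme point property. Burer and Vandenbussche [5] solve quadratic programs finitely, but they branch on complementarity conditions rather than on boxes. The cutting plane method of Rahimian and Mehrotra [16] is finite for a positive tolerance.

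As for rates, Vavasis [20] obtained the worst-case order $\epsilon^{-k/2}$ for quadratic programs with $k$ negative eigenvalues, which gives $\epsilon^{-n/2}$ in the bilinear case of (1). Du and Kearfott [8], Wechsung, Schaber and Barton [21], and Kannan and Barton [12] estimated the number of small boxes that cluster around a minimizer. Bachoc, Cesari and Gerchinovitz [3] found instance-dependent bounds for Lipschitz optimization. Dey, Santana and Wang [7] designed a volume-based branching rule for bilinear programs. To our knowledge, earlier work neither decides which instances of (1) can be solved exactly with finitely many boxes nor finds the best exponent of a given instance when boxes of all shapes are allowed.

In this paper we settle the first question for problem (1) in general, assuming access to exact stationary points (Theorem 1). We settle the second for piecewise quadratic problems over polytopes (Theorem 2). In both cases the lower bound applies to every branching rule that uses the envelope bounds, and it is matched by one algorithm, up to a factor $\epsilon^{-o(1)}$ in Theorem 2. Solutions need not be isolated or extreme.

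Several ideas are borrowed. Cutting at a local solution is in the spirit of [17]. Our search among alternative partitions adapts best-first search in AND/OR trees (Stockman [18], Charikar et al. [6]). Simplices on which a quadratic has nonnegative coefficients are used by Bundfuss and Dür [4]. We also use the half-integrality of fractional vertex covers (Nemhauser and Trotter [15]) and an exchange inequality of the type studied by Murota [14]. Our rank formula resembles the min-max formula for fractional matroid matchings of Vande Vate [19]. We prove the versions of these tools that we need.

**The problem.** Problem $\mathscr P$ is to find

$$v^*=\min\{\phi(x,y)=f(x)+x^Ty+g(y):(x,y)\in P\},\qquad P=S\cap\Omega,$$

where:

(a) $f(x)+g(y)$ is convex and continuous on $P$;

(b) $S$ is closed and convex, and $P$ is nonempty; and

(c) $\Omega\subset\mathbb R^n\times\mathbb R^n$ is a compact box with sides of positive length.

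A *solution* is a global minimizer. We call $\mathscr P$ *piecewise quadratic* if $P$ is a union of finitely many polytopes, on each of which $\phi$ is a polynomial of degree at most two.

Write $z=(x,y)$, $q(z)=x^Ty$ and $\Delta=\phi-v^*$. Let $E$ be the set of the $2n$ coordinates. The coordinates $x_i$ and $y_i$ are *partners*. The partner of $e\in E$ is $\bar e$, and $\bar A=\{\bar e:e\in A\}$. Positive constants $c$ and $C$ may depend on the problem, but never on $\epsilon$.

On a box $B=\{l\le x\le L,\ m\le y\le M\}$, the convex envelope of $x_iy_i$ is

$$\max\{m_ix_i+l_iy_i-l_im_i,\ M_ix_i+L_iy_i-L_iM_i\}$$

[1, Theorem 2]. The sum of these envelopes falls short of $q$ by

$$\gamma_B(z)=\sum_{i=1}^n\min\{(x_i-l_i)(y_i-m_i),\ (L_i-x_i)(M_i-y_i)\}. \tag{2}$$

The lower bound for $B$ is the value of the convex program

$$v(B)=\min\{\phi(z)-\gamma_B(z):z\in P\cap B\},$$

with $v(B)=+\infty$ if $P\cap B$ is empty. It cannot decrease when $B$ shrinks. Put $\Gamma(B)=\sum_i(L_i-l_i)(M_i-m_i)$. Then $0\le\gamma_B\le\Gamma(B)$ on $B$, so a minimizer $z_B$ of this program satisfies

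$$\phi(z_B)\le v(B)+\Gamma(B). \tag{3}$$

For $\epsilon\ge0$, let $N(\epsilon)\le\infty$ be the least number of boxes that cover $P$ and satisfy $v(B)\ge v^*-\epsilon$. This inequality is equivalent to

$$\gamma_B\le\Delta+\epsilon\quad\text{on }P\cap B. \tag{4}$$

Any algorithm that reduces its gap to $\epsilon$ by means of the bounds $v(B)$ has produced such a cover, whatever its branching rule.

Finite convergence will depend on the following two functions. For $z,w\in P$ and $d\in\mathbb R^E$, put

$$\delta_z(w)=\phi(w)-\phi(z)-q(w-z),\qquad \mu(d)=\sum_{i:\ d_{x_i}d_{y_i}<0}\min\{|d_{x_i}|,|d_{y_i}|\}.$$

The function $\delta_z$ is convex and vanishes at $z$. It is the increment of the objective after $q$ has been linearized at $z$. A point $z$ of a convex subset of $P$ is *stationary* on that subset if $\delta_z\ge0$ there. Every local minimizer is stationary. The function $\mu$ is Lipschitz and positively homogeneous.

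The rate will depend on the flat parts of the problem. A *critical pair* $(T,G)$ consists of nonempty polytopes $T\subset G\subset P$ such that, for some $C$,

$$\Delta(z)\le C\operatorname{dist}(z,T)^2\quad\text{for all }z\in G.$$

In particular, $T$ consists of solutions. For $A\subset E$, let $r_T(A)$ be the dimension of the projection of $T$ onto the coordinates in $A$, and define $r_G(A)$ likewise. Set

$$\tau(T,G)=\tfrac12\min_{A\cap\bar A=\emptyset}\{r_G(A)+r_T(E\setminus\bar A)\},\qquad \tau=\max_{(T,G)}\tau(T,G). \tag{5}$$

One may read $A$ as the coordinates to be cut to width $\epsilon$. Their partners are left uncut, and the remaining coordinates are cut to width $\sqrt\epsilon$.

The choice $A=\emptyset$ gives $\tau(T,G)\le\frac12\dim T$. Since $\phi$ is constant on $T$ and $\phi-q$ is convex, $q\le0$ on the direction space of $T$. That space therefore meets $\{x=y\}$ only at the origin, and $\dim T\le n$. Hence

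$$\tau\in\{0,\tfrac12,1,\dots,\tfrac n2\}.$$

**The algorithm.** The algorithm alternates the stages of two procedures. They share the upper bound $V$, which is the least value of $\phi$ at the points computed so far. Each procedure keeps its own lower bound, and the algorithm stops when either lower bound reaches $V$. All subproblems are assumed to be solved exactly.

*Procedure A* maintains a partition of $\Omega$ into boxes, initially $\{\Omega\}$. A stage consists of four steps.

1. Select a box $B$ of the partition with least $v(B)$. This value is the lower bound. Stop if $v(B)\ge V$.
2. Find any stationary point $u$ of $\phi$ on $P\cap B$, and update $V$.
3. Minimize and maximize each coordinate over the convex set $Y=\{w\in P\cap B:\delta_u(w)\le0\}$.
4. Cut each side $e$ of $B$ at its midpoint, at $u_e$, and at the two values found for $e$ in Step 3. Omit cuts at endpoints. Replace $B$ by the resulting boxes, at most $5^{2n}$ in number, and compute their bounds.

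Step 2 is the only step that is not a convex program. For a quadratic objective over a polytope it can be carried out by finite pivoting (Eaves [9]). In general we assume that a local solver is available for it.

*Procedure B* solves only convex programs. Its nodes are boxes, and the root $\Omega$ has depth $0$. To *expand* a node of depth $j-1$, form one partition of it for every $a\in\{0,\dots,j\}^n$, by dividing side $x_i$ into $2^{a_i}$ equal parts and side $y_i$ into $2^{j-a_i}$ equal parts. The members of these $(j+1)^n$ partitions are nodes of depth $j$, and their bounds are computed. A node of depth $j$ thus has

$$\Gamma(B)=2^{-t_j}\Gamma(\Omega),\qquad t_j=j(j+1)/2.$$

Put $\beta(B)=v(B)$ for an unexpanded node. For an expanded node, put

$$\beta(B)=\max_{\text{partitions of }B}\ \ \min_{\text{members }B'}\beta(B').$$

By induction, $v(B)\le\beta(B)\le\min_{P\cap B}\phi$. The lower bound of the procedure is $\beta(\Omega)$.

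A stage starts at the root. From each expanded node that it reaches, it passes, in *every* partition, to one member with least $\beta$. It then expands all the unexpanded nodes it has reached.

Each node reached satisfies $v(B)\le\beta(B)\le\beta(\Omega)\le v^*$. By (3),

$$V-\beta(\Omega)\le\Gamma(B). \tag{6}$$

Let $0<\epsilon<\Gamma(\Omega)$, and let $D$ be the least depth with $2^{-t_D}\Gamma(\Omega)\le\epsilon$. Then

$$D=O\big(\sqrt{\log(1/\epsilon)}\big),\qquad t_D=\log_2(1/\epsilon)+O(D).$$

While the gap $V-\beta(\Omega)$ exceeds $\epsilon$, (6) shows that only nodes of depth less than $D$ are reached. There are finitely many such nodes. Hence the gap tends to zero for every Problem $\mathscr P$, and every limit point of the incumbents is a solution.

A stage reaches at most $((j+1)!)^n$ nodes of depth $j$. So, while the gap exceeds $\epsilon$, a stage solves at most

$$D\,((D+1)!)^n\,2^{nD}=\epsilon^{-o(1)} \tag{7}$$

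subproblems. The bookkeeping in a stage is also $\epsilon^{-o(1)}$. Let $W(\epsilon)$ be the number of subproblems that Procedure B solves until its gap is at most $\epsilon$. Choosing a maximizing partition at each expanded node gives a cover of $P$, so $N(\epsilon)\le W(\epsilon)$.

We can now state the results.

THEOREM 1. *For Problem $\mathscr P$, the following are equivalent.*

(i) *$N(0)$ is finite.*

(ii) *For every solution $z$ there is $c>0$ such that $\delta_z(w)\ge c\,\mu(w-z)$ for all $w\in P$.*

(iii) *Procedure A stops with an exact solution after finitely many stages, whichever stationary points are used in Step 2.*

*If $\mathscr P$ is piecewise quadratic, these are also equivalent to the following.*

(iv) *Whenever $z$ is a solution, $z+d\in P$, and $\Delta(z+td)=O(t^2)$ as $t\downarrow0$, we have $d_{x_i}d_{y_i}\ge0$ for every $i$.*

*If* (iv) *fails, then $N(\epsilon)\ge c\log(1/\epsilon)$ for $0<\epsilon<1$.*

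THEOREM 2. *Let $\mathscr P$ be piecewise quadratic, and let $\tau$ be given by* (5). *Then, as $\epsilon\downarrow0$,*

$$c\,\epsilon^{-\tau}\le N(\epsilon)\le W(\epsilon)\le\epsilon^{-\tau-o(1)}.$$

A stage of Procedure A involves a bounded number of subproblems, so the alternating algorithm has the guarantees of both theorems. A piecewise quadratic problem therefore behaves in exactly one of three ways:

- It satisfies (iv) and is solved exactly in finitely many stages.
- It violates (iv), has $\tau=0$, and needs between $c\log(1/\epsilon)$ and $\epsilon^{-o(1)}$ subproblems.
- It has $\tau\ge\frac12$ and needs $\epsilon^{-\tau+o(1)}$ subproblems.

**Proof of finite convergence.** This section proves Theorem 1. For a solution $z$, a point $z+d\in P$ and $0\le t\le1$, convexity gives

$$\Delta(z+td)=\delta_z(z+td)+t^2q(d)\le t\,\delta_z(z+d)+t^2q(d). \tag{8}$$

*Statement* (i) *implies* (ii). Take a finite cover satisfying (4) with $\epsilon=0$, and a solution $z$. Choose $c>0$ no larger than any positive distance between a coordinate $z_e$ and an endpoint of side $e$ of a box in the cover.

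Let $z+d\in P$. Since the boxes are closed, convex and finite in number, one of them, $B$, contains $z+td$ for all small $t\ge0$. Suppose that $d_{x_i}>0>d_{y_i}$. At $z+td$ we have

$$x_i-l_i\ge t\,d_{x_i},\qquad M_i-y_i\ge t\,|d_{y_i}|.$$

As $t\downarrow0$, the factors $y_i-m_i$ and $L_i-x_i$ have positive limits, and these limits are at least $c$. The case $d_{x_i}<0<d_{y_i}$ is symmetric. By (2),

$$\liminf_{t\downarrow0}\gamma_B(z+td)/t\ge c\,\mu(d).$$

Now (4) and (8) give $\delta_z(z+d)\ge c\,\mu(d)$.

*Statement* (ii) *implies* (iii). Suppose that Procedure A never stops. Its tree is finitely branching, so it contains an infinite chain $B_1\supset B_2\supset\cdots$ of boxes that are selected and cut. Because of the midpoint cuts, the chain shrinks to a point $z$. Every selected box has $v(B_k)\le v^*$. By (3) and continuity, $z$ is a solution.

Translate $z$ to the origin, and write $\delta=\delta_z$. From now on $q$ and the envelopes refer to the translated variables. This changes neither $\gamma_B$ nor the functions $\delta_u$. We have

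$$\Delta=\delta+q,\qquad \delta\ge c\mu\ge0\quad\text{on }P,$$

and

$$\delta_u(w)=\delta(w)-\delta(u)-2q(u)+\sum_{e\in E}u_ew_{\bar e}. \tag{9}$$

We shall use the following fact twice.

(∗) *Let $a\in P$ satisfy $\delta(a)=0$, $a_e\ne0$ and $a_{\bar e}=0$. Then $c|w_{\bar e}|\le\delta(w)$ for every $w\in P$ with $a_ew_{\bar e}<0$.*

Indeed, for small $t>0$ the point $(1-t)a+tw$ has $\mu\ge t|w_{\bar e}|$ and $\delta\le t\,\delta(w)$.

Let $k$ be so large that the longest side $\rho$ of $B_k$ is less than $c/(2n)$. Let $u$ and $Y$ be the point and the set computed for $B_k$. Put $q_+(u)=\sum_i\max\{u_{x_i}u_{y_i},0\}$, so that $q(u)\ge q_+(u)-\rho\mu(u)$. Stationarity gives $\delta_u(0)\ge0$, and hence

$$0\ge\delta(u)+2q(u)\ge(1-2\rho/c)\,\delta(u)+2q_+(u).$$

Thus $\delta(u)=q_+(u)=\mu(u)=0$, which means that $u_{x_i}u_{y_i}=0$ for every $i$. In particular $u$ is a solution, and $V=v^*$ from this stage on.

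At most $n$ coordinates of $u$ are nonzero. By (9) and (∗),

$$\delta_u(w)\ge(1-n\rho/c)\,\delta(w)\ge\tfrac12\delta(w)\quad\text{for all }w\in P.$$

Also $\delta_u(0)=0$. So $Y$ contains the origin, and $\delta$ vanishes on $Y$.

Once $0$ is an endpoint of side $e$, it remains one along the chain. Let $E_0$ be the set of coordinates for which this eventually happens, and take $k$ so large that it has happened for all of them. A side outside $E_0$ is never cut at $0$. Since Step 4 cuts at $u$, each pair of partners has a member in $E_0$.

Fix $i$. Interchanging $x_i$ and $y_i$, or negating both, changes none of $q$, $\mu$ and $\gamma_B$. We may therefore assume that $m_i=0$ in $B_k$. The envelope of $x_iy_i$ on $B_k$ is then

$$\psi_i=\max\{l_iy_i,\ M_ix_i+L_iy_i-L_iM_i\}.$$

We claim that $\psi_i\ge-\rho\,\delta/c$ on $P\cap B_k$. There are three cases.

- If $l_i=0$, then $\psi_i\ge0$.
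- If $L_i=0$, then $\psi_i\ge-\rho\min\{|x_i|,y_i\}\ge-\rho\mu\ge-\rho\,\delta/c$.
- Suppose that $l_i<0<L_i$, so that $x_i\notin E_0$. The minimum of $x_i$ over $Y$ is at most $0$. It cannot equal $0$, since Step 4 cuts there. So some $a\in Y$ has $a_{x_i}<0$. We have $\delta(a)=\mu(a)=0$ and $a_{y_i}\ge0$, which forces $a_{y_i}=0$. Now (∗) gives $y_i\le\delta/c$ on $P\cap B_k$, and so $\psi_i\ge l_iy_i\ge-\rho\,\delta/c$.

Summing over $i$, we obtain

$$\phi-\gamma_{B_k}=v^*+\delta+\sum_i\psi_i\ge v^*+(1-n\rho/c)\,\delta\ge v^*\quad\text{on }P\cap B_k.$$

Thus $v(B_k)\ge v^*=V$ for large $k$. The procedure would have stopped on selecting $B_k$, which is a contradiction. When it does stop, $V\le v(B)\le v^*$, so the incumbent is a solution.

*Statement* (iii) *implies* (i). Every box of the final partition has $v(B)\ge V\ge v^*$.

*Statement* (ii) *implies* (iv). By the equality in (8), $\Delta(z+td)\ge ct\mu(d)+t^2q(d)$. If the left side is $O(t^2)$, then $\mu(d)=0$.

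*Statement* (iv) *implies* (ii) *for piecewise quadratic problems.* Let $z$ be a solution, and let $P'$ be one of the polytopes containing $z$ on which $\phi$ is quadratic. Let $b$ be the gradient of that quadratic at $z$. Then $b^T(w-z)\ge0$ on $P'$, with equality on a face $F$. By (iv), $\mu(w-z)=0$ for $w\in F$.

Writing $w\in P'$ as a convex combination of vertices shows that $\operatorname{dist}(w,F)\le C\,b^T(w-z)$. Dividing (8) by $t$ and letting $t\downarrow0$ shows that $b^T(w-z)\le\delta_z(w)$. Since $\mu$ is Lipschitz, $\mu(w-z)\le C\delta_z(w)$ on $P'$.

The polytopes containing $z$ cover a neighborhood of $z$ in $P$. The convexity of $\delta_z$ and the homogeneity of $\mu$ extend the inequality to all of $P$.

*The logarithmic bound.* Suppose that $z$, $d$ and $i$ violate (iv). Put $\eta=|d_{x_i}d_{y_i}|>0$, and choose $\kappa$ with $\Delta(z+td)\le\kappa t^2$ on $[0,1]$. Let a box satisfying (4) meet this segment for $t\in[t',t'']$. By (2) and (4),

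$$\eta\,(t-t')(t''-t)\le\kappa t^2+\epsilon\qquad(t'\le t\le t'').$$

Put $s=t'+\sqrt\epsilon$ and $t=t'+s$. Either $t''\le t$, or the inequality gives $t''-t\le(4\kappa+1)s/\eta$. In both cases

$$\frac{t''+\sqrt\epsilon}{t'+\sqrt\epsilon}\le2+\frac{4\kappa+1}{\eta}.$$

So each box covers a part of $[0,1]$ whose measure under $dt/(t+\sqrt\epsilon)$ is bounded by a constant. The whole interval has measure greater than $\frac12\log(1/\epsilon)$. This completes the proof of Theorem 1. ∎

**Proof of the convergence rate.** Call a vector $p\in\mathbb R^E$ *of level* $t$ if $p\ge0$ and $p_e+p_{\bar e}=t$ for all $e$. We begin with the lower bound in Theorem 2.

LEMMA 1. *For every critical pair, $N(\epsilon)\ge c\,\epsilon^{-\tau(T,G)}$ for $0<\epsilon<1$.*

PROOF. Let $k=\dim G-\dim T$, and measure volume in the affine hull of $G$. Put

$$Z=(1-\sqrt\epsilon)\,T+\sqrt\epsilon\,G.$$

This set contains $T$ and a copy of $G$ shrunk by the factor $\sqrt\epsilon$ about a point of $T$. Its volume is therefore at least $c\,\epsilon^{k/2}$. Also $\Delta\le C\epsilon$ on $Z$.

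Let $B$ satisfy (4) and meet $Z$, and let $\omega_e$ be the width of $Z\cap B$ in coordinate $e$. Average $4n$ points of $Z\cap B$ at which the coordinates attain their minima and maxima. The average is at distance at least $\omega_e/(4n)$ from both ends of each side $e$ of $B$. By (2) and (4), $\omega_e\omega_{\bar e}\le C\epsilon$. The widths are also bounded, so there is a vector $s$ of level $1$ with

$$\omega_e\le C\epsilon^{s_e}\quad\text{for all }e.$$

We consider linear functionals on the direction space of $G$. Give coordinate $e$ the weight $s_e$. Add $k$ fixed independent functionals that vanish on the direction space of $T$, and give them the weight $\frac12$. A functional of weight $\theta$ in this family varies by at most $C\epsilon^\theta$ on $Z\cap B$.

Choose a basis from the family greedily, in order of decreasing weight. Its total weight is $\int_0^1R(\theta)\,d\theta$, where $R(\theta)$ is the rank of the functionals of weight greater than $\theta$. For $0<\theta<\frac12$, put $A_\theta=\{e:s_e\ge1-\theta\}$. This set contains no two partners, and $E\setminus\bar A_\theta=\{e:s_e>\theta\}$. With finitely many exceptions,

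$$R(\theta)+R(1-\theta)=k+r_T(E\setminus\bar A_\theta)+r_G(A_\theta)\ge k+2\tau(T,G).$$

The total weight is thus at least $k/2+\tau(T,G)$. Only finitely many bases can occur, so $Z\cap B$ has volume at most $C\epsilon^{k/2+\tau(T,G)}$. Comparison with the volume of $Z$ proves the lemma. ∎

For the upper bound we cover the nearly optimal points by a bounded number of ellipsoids, each of which meets few cells of a suitable grid. Different ellipsoids may call for incompatible grids. The main difficulty is to serve them all with one tree.

A box has *shape* $p$ if its side $e$ has length $2^{-p_e}\Omega_e$, where $\Omega_e$ is the length of that side of $\Omega$. A node of depth $j$ has a shape of level $t_j$. Put $\Lambda_p=\operatorname{diag}(2^{p_e}/\Omega_e)$.

An *ellipsoid* is a set $\mathscr E=\{z^0+R\xi:\|\xi\|\le1\}$, where the matrix $R$ has at most $2n$ columns. We associate with it the functions

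$$h(p)=\tfrac12\log_2\det(I+\Lambda_pRR^T\Lambda_p),$$

$$H(p,t)=\min\{h(p+r)-h(p):r\text{ of level }t\}.$$

Roughly, $2^{H(p,t)}$ is the number of cells needed to follow $\mathscr E$ through $t$ further levels inside a box of shape $p$. Part (c) of the next lemma says that *any* step $s$ lowers $H$ by at least the cost of the cheapest step of the same level.

LEMMA 2. (a) *We have $h\ge0$ and $0\le\partial h/\partial p_e\le1$.*

(b) *If a box of shape $p$ is divided into a grid of boxes of shape $p'\ge p$, then at most $C\,2^{h(p')-h(p)}$ of them meet $\mathscr E$. Here $C$ depends only on $n$.*

(c) *If $s$ is any vector of level $j\le t$, then*

$$H(p+s,\,t-j)\le H(p,t)-H(p,j).$$

PROOF. Put $K=(I+\Lambda_pRR^T\Lambda_p)^{-1}$, so that $0\prec K\preceq I$. Differentiation gives

$$\frac{\partial h}{\partial p_e}=1-K_{ee},\qquad \nabla^2h=2\ln2\,\big(\operatorname{diag}(K_{ee})-[K_{ee'}^2]_{e,e'}\big). \tag{10}$$

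Part (a) follows.

For (b), use the norms $\|\xi\|_p^2=\|\xi\|^2+\|\Lambda_pR\xi\|^2$. The unit ball of $\|\cdot\|_p$ has volume proportional to $2^{-h(p)}$, and $\|\cdot\|_p\le\|\cdot\|_{p'}$. The set of $\xi$ with $\|\xi\|\le1$ and $z^0+R\xi$ in the given box has $\|\cdot\|_p$-diameter at most $\sqrt{4+2n}$.

Take a maximal subset of this set whose points are more than $1$ apart in $\|\cdot\|_{p'}$. The $\|\cdot\|_{p'}$-balls of radius $\frac12$ about these points are disjoint, and they lie in a $\|\cdot\|_p$-ball of radius $\sqrt{4+2n}+\frac12$. Hence there are at most $C\,2^{h(p')-h(p)}$ points. The balls of radius $1$ about them cover the set, and the image of each ball meets at most $4^{2n}$ grid boxes.

For (c), let $r$ attain $H(p,t)$. Let $a_e$ be the point of $[0,t-j]$ nearest to $r_e-s_e$, and put $b=r-s-a$. Since $(r_e-s_e)+(r_{\bar e}-s_{\bar e})=t-j$, the vector $a$ is of level $t-j$. Also $a\le r$, so $r-a$ is of level $j$.

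Both $a_e$ and $b_e$ are nondecreasing functions of $r_e-s_e$, and $a_eb_e\ge0$. By (10), the off-diagonal entries of the Hessian $X=\nabla^2h$ are nonpositive. Its row sums $2\ln2\,(K-K^2)_{ee}$ are nonnegative. Therefore, at every point,

$$a^TXb=\sum_e\Big(\sum_{e'}X_{ee'}\Big)a_eb_e-\tfrac12\sum_{e\ne e'}X_{ee'}(a_e-a_{e'})(b_e-b_{e'})\ge0.$$

Integration over the parallelogram $p+s+[0,1]a+[0,1]b$ yields

$$h(p+s+a)-h(p+s)\le h(p+r)-h(p+r-a).$$

The left side is at least $H(p+s,t-j)$. The right side is at most $H(p,t)-H(p,j)$. ∎

LEMMA 3. *If $\mathscr P$ is piecewise quadratic, then $P$ is a finite union of simplices on each of which*

$$\Delta\Big(\sum_i\lambda_iu^i\Big)=\sum_{i,i'}b_{ii'}\lambda_i\lambda_{i'}\qquad\text{with all }b_{ii'}=b_{i'i}\ge0.$$

*Here the $u^i$ are the vertices and the $\lambda_i$ are barycentric coordinates.*

PROOF. It suffices to treat one polytope $P'$ on which $\Delta$ is quadratic. Let $b(u,w)$ be the symmetric biaffine function with $b(u,u)=\Delta(u)$. We need simplices such that $b\ge0$ on all pairs of vertices of each.

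The case of a point is trivial. Otherwise let $u$ minimize $\Delta$ on $P'$. Then

$$b(u,w)=\Delta(u)+\tfrac12\nabla\Delta(u)^T(w-u)\ge0\quad\text{for all }w\in P'.$$

The polytope is the union of the pyramids with apex $u$ over the facets that do not contain $u$. Decompose these facets by induction on the dimension, and join the resulting simplices to $u$. ∎

LEMMA 4. *Let $\mathscr P$ be piecewise quadratic, and let $\nu$ be a positive integer. There are constants $C$ and $J_\nu$ with the following property. For every $t\ge0$, the set*

$$\{z\in P:\Delta(z)\le2^{-t}\Gamma(\Omega)\}$$

*is covered by at most $J_\nu$ ellipsoids, each of which satisfies*

$$H(0,t)\le(\tau+2n/\nu)\,t+C.$$

PROOF. For bounded $t$, a single ellipsoid containing $P$ will do, by Lemma 2(a). So let $t$ be large, and put $\eta=2^{-t}$.

Take a point $z$ of the set. It lies in a simplex of Lemma 3, with vertices $u^0,\dots,u^k$ numbered so that $\lambda_0\ge1/(k+1)$. There is a constant $C_0\ge1$ such that $\lambda_i\lambda_{i'}\le C_0\eta$ whenever $b_{ii'}>0$. Since $t$ is large, $b_{00}=0$.

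Put $C_1=(2n+1)C_0$ and $\sigma_0=0$. For $i\ge1$, let $\sigma_i$ be the largest element of $\{0,1/\nu,\dots,1\}$ with

$$\lambda_i\le C_1\eta^{\sigma_i-1/\nu}.$$

If $i\ge1$ and $\sigma_i<1$, then $\lambda_i>C_1\eta^{\sigma_i}$. It follows, for all $i$ and $i'$, that

$$\sigma_i+\sigma_{i'}<1\quad\text{implies}\quad b_{ii'}=0. \tag{11}$$

The point $z$ lies in the ellipsoid with center $u^0$ whose matrix $R$ has the columns

$$C_1\sqrt k\;\eta^{\sigma_i-1/\nu}(u^i-u^0),\qquad i=1,\dots,k.$$

This ellipsoid is determined by the simplex, the numbering of its vertices, and $\sigma$. The number of choices is bounded independently of $t$.

Let $U$ be the matrix with columns $u^i-u^0$. We claim that some vector $s$ of level $1$ satisfies

$$\sum_{e\in I}s_e-\sum_{i\in J}\sigma_i\le\tau \tag{12}$$

whenever the square submatrix $U_{IJ}$ is nonsingular.

For $0<\theta<\frac12$, put

$$J'=\{i:\sigma_i>\theta\},\qquad J''=\{i:\sigma_i\ge1-\theta\},$$

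$$T=\operatorname{conv}\{u^i:i\notin J'\},\qquad G=\operatorname{conv}\{u^i:i\notin J''\}.$$

Then $u^0\in T\subset G$. By (11), $b_{ii'}=0$ when $i\notin J'$ and $i'\notin J''$. So on $G$,

$$\Delta\le C\Big(\sum_{i\in J'}\lambda_i\Big)^2\le C'\operatorname{dist}(\cdot\,,T)^2.$$

Thus $(T,G)$ is a critical pair. Let $A$ attain the minimum in (5) for this pair, and define, using indicator vectors,

$$s^\theta=\tfrac12(\mathbf 1_A+\mathbf 1_{E\setminus\bar A}),\qquad \sigma^\theta=\tfrac12(\mathbf 1_{J'}+\mathbf 1_{J''}).$$

The vector $s^\theta$ is of level $1$.

The rows of a nonsingular $U_{IJ}$ are independent, and deleting a column lowers a rank by at most one. Deleting the columns in $J''$, or those in $J'$, gives respectively

$$|I\cap A|\le r_G(A)+|J\cap J''|,\qquad |I\setminus\bar A|\le r_T(E\setminus\bar A)+|J\cap J'|.$$

Half the sum of these inequalities gives (12) for $s^\theta$ and $\sigma^\theta$. The average of $\sigma^\theta$ over $\theta\in(0,\frac12)$ is $\sigma$. Taking $s$ to be the average of $s^\theta$, with one choice of $A$ for each of the finitely many pairs, proves the claim.

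By the Cauchy–Binet formula, $2^{2h(ts)}$ is the sum of the squares of all square minors of $\Lambda_{ts}R$, including the empty minor $1$. By (12), each minor is at most $C\,2^{(\tau+2n/\nu)t}$ in absolute value. Finally, $H(0,t)\le h(ts)$. ∎

PROOF OF THEOREM 2. Only the last inequality remains. Fix $\nu$, let $D$ be as in (7), and put $\bar t=t_D$.

For each $i=0,\dots,\nu-1$, take the ellipsoids of Lemma 4 for $t=i\bar t/\nu$, and assign them the *deadline* $t(\mathscr E)=(i+1)\bar t/\nu$. There are at most $J=\nu J_\nu$ ellipsoids in all. Raising the level by $\bar t/\nu$ raises $H$ by at most $n\bar t/\nu$, by Lemma 2(a). So each ellipsoid satisfies

$$H_{\mathscr E}\big(0,t(\mathscr E)\big)\le(\tau+3n/\nu)\,\bar t+C. \tag{13}$$

For a node $B$ whose shape $p$ is of level $t$, let $\mathscr A(B)$ be the set of ellipsoids that meet $B$ and have $t(\mathscr E)>t$. Call $B$ *active* if $\mathscr A(B)$ is nonempty. The set $\mathscr A$ can only shrink from parent to child. Give an active node the weight

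$$w(B)=2^{\Phi(B)+nD|\mathscr A(B)|},\qquad \Phi(B)=\max_{\mathscr E\in\mathscr A(B)}H_{\mathscr E}\big(p,\,t(\mathscr E)-t\big)\ge0.$$

We build a tree $\mathscr T$ from the root by choosing one partition at each active node. Inactive nodes are the leaves. No node of depth $D$ is active.

Let $B$ be active, of depth $j-1$ and shape $p$. Choose $\mathscr E^*\in\mathscr A(B)$ for which $H_{\mathscr E}(p,j)$ is least, and call the least value $\chi$. Round a vector attaining it to an integer vector $s$ of level $j$. By Lemma 2(a),

$$h_{\mathscr E^*}(p+s)-h_{\mathscr E^*}(p)\le\chi+n.$$

Use the partition of $B$ into boxes of shape $p+s$, which is one of those formed by Procedure B.

Apply Lemma 2(c) to each ellipsoid in $\mathscr A(B')$, where $B'$ is an active child. By the choice of $\chi$, this gives

$$\Phi(B')\le\Phi(B)-\chi.$$

At most $C\,2^\chi$ children meet $\mathscr E^*$, by Lemma 2(b). The active ones among them have total weight at most $Cw(B)$. The other active children number at most $2^{nD}$, and each has lost $\mathscr E^*$ from its set $\mathscr A$. Their total weight is at most $w(B)$.

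Hence the total weight grows by a factor of at most $C+1$ from one depth to the next. Every weight is at least $1$, and (13) bounds $\Phi(\Omega)$. The number of active nodes of $\mathscr T$ is therefore at most

$$D(C+1)^D\,2^{nDJ}\,2^{(\tau+3n/\nu)\bar t+C}=\epsilon^{-\tau-3n/\nu-o(1)}. \tag{14}$$

Now let $B$ be a leaf of $\mathscr T$ of depth less than $D$. Its level lies in $[i\bar t/\nu,(i+1)\bar t/\nu)$ for some $i<\nu$. Being inactive, $B$ misses all the ellipsoids chosen for that $i$. Hence

$$\Delta>2^{-i\bar t/\nu}\Gamma(\Omega)\ge\Gamma(B)\quad\text{on }P\cap B,$$

and so $v(B)>v^*$.

Consider a stage of Procedure B that begins with a gap larger than $\epsilon$. Every node it reaches has depth less than $D$ and satisfies $v(B)\le v^*$. So it reaches no leaf of $\mathscr T$. At each expanded node it enters every partition, including the one chosen in $\mathscr T$. Following those partitions from the root, it therefore arrives at an unexpanded active node of $\mathscr T$, and expands it.

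The number of such stages is thus bounded by (14). Together with (7), this gives

$$\limsup_{\epsilon\downarrow0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}\le\tau+\frac{3n}{\nu}.$$

The procedure does not depend on $\nu$, and $\nu$ is arbitrary. ∎

**Bilinear programs.** The results simplify when $f$ and $g$ are linear. For polytopes $X',Y'\subset\mathbb R^n$, let $\alpha(X',Y')$ be the largest size of a set $I\subset\{1,\dots,n\}$ such that the projections of both $X'$ and $Y'$ onto the coordinates in $I$ have dimension $|I|$. The matroid intersection theorem of Edmonds [10] states that

$$\alpha(X',Y')=\min_I\{r_{X'}(I)+r_{Y'}(I^c)\}. \tag{15}$$

COROLLARY. *Let $f$ and $g$ be linear, and let $P$ be a polytope.*

(a) *If $n=1$, then Procedure A is finite.*

(b) *If $P=X\times Y$ and there are finitely many solutions, then Procedure A is finite.*

(c) *If $P=X\times Y$, then $\tau$ is the largest value of $\alpha(X',Y')$ over products of polytopes $X'\times Y'$ that consist of solutions. In particular, $\tau$ is an integer.*

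PROOF. For a direction $d$ as in (iv), $\Delta(z+td)=t^2q(d)$, so $q(d)\ge0$. This proves (a).

Now let $P=X\times Y$. For a solution $z=(x,y)$ and a point $w=(x',y')\in P$,

$$\nabla\phi(z)^T(w-z)=\Delta(x',y)+\Delta(x,y'). \tag{16}$$

If the left side vanishes, then $(x',y)$ and $(x,y')$ are solutions, as are the segments joining them to $z$. With finitely many solutions this forces $w=z$, which proves (b).

For (c), a set $A$ in (5) consists of the $x_i$ with $i\in I$ and the $y_i$ with $i\in J$, where $I\cap J=\emptyset$. If $T=G=X'\times Y'$ consists of solutions, the expression minimized in (5) is

$$r_{X'}(I)+r_{Y'}(I^c)+r_{X'}(J^c)+r_{Y'}(J)\ge2\alpha(X',Y').$$

So $\tau\ge\alpha(X',Y')$.

Conversely, let $(T,G)$ be a critical pair, with projections $T_x,T_y,G_x,G_y$. The left side of (16) vanishes for $z\in T$ and $w\in G$. Hence $G_x\times T_y$ and $T_x\times G_y$ consist of solutions. By (15), there are sets $I$ and $J$, not necessarily disjoint, with

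$$r_{G_x}(I)+r_{T_x}(J^c)+r_{G_y}(J)+r_{T_y}(I^c)=\alpha(G_x,T_y)+\alpha(T_x,G_y).$$

Remove $I\cap J$ from both $I$ and $J$. Adjoining $I\cap J$ to $J^c$ raises $r_{T_x}$ by no more than adjoining it to $I\setminus J$ raises $r_{G_x}$, because $I\setminus J\subset J^c$ and $T_x\subset G_x$. So the sum of the first two terms does not increase. The same holds for the last two. The sets are now disjoint, so the left side is at least $2\tau(T,G)$. Thus $\tau(T,G)$ is at most the larger of the two values of $\alpha$. ∎

**Examples.** In the following examples $\Omega=[-1,1]^{2n}$, and $f$ and $g$ vanish unless stated otherwise.

EXAMPLE 1. Let $n=2$, $x_1=y_1=t$ and $x_2=-y_2=t/2$. Then $\phi=3t^2/4$ has a unique minimizer, but (iv) fails. No choice of branching points solves this bilinear program exactly with finitely many boxes. Part (a) of the Corollary therefore does not extend to $n=2$.

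If instead $x_2=-y_2=t$, then $\phi\equiv0$ and $\tau=\frac12$. Part (c) shows that, with $f$ and $g$ linear, this exponent cannot occur without joint constraints.

EXAMPLE 2. Let $n=2$, $x_1=x_2$ and $y_1=-y_2$, so that $q\equiv0$ on $P$. With $f=|x_1|$, condition (iv) holds and Procedure A is finite. With $f=x_1^2$, the solution set $T=P\cap\{x=0\}$ is the same. Now, however, $(T,P)$ is a critical pair and $\tau=\frac12$. The exponent is thus not determined by the solution set alone.

EXAMPLE 3. Let $y_i=-x_i$ for $i\le k$, let $x_i=y_i=0$ for $i>k$, and let $f=\|x\|^2$. Then $\phi\equiv0$, $\dim P=k$, and $r_P(E\setminus\bar A)=k$ for every admissible $A$. So $\tau=k/2$, and all the values $0,\frac12,\dots,\frac n2$ occur.

EXAMPLE 4. The basic rule of [1] selects an index $i$ whose term in (2) is largest at $z_B$, and splits the $i$th rectangle into four at $z_B$. We show that this rule can miss the optimal exponent. Let $n=4$ and

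$$x_1=x_2=x_3=x_4=t,\qquad y_1=-y_2=a,\qquad y_3=-y_4=b.$$

Then $\phi\equiv0$, and $\tau=1$ by the Corollary.

Call a box *regular* if it is the smallest box containing the image of a cube in $(t,a,b)$-space. Let $r$ be half the side of the cube, and move its center to the origin. The relaxed objective is then the sum of the four envelopes. Measured from its value at the origin, an envelope is

- $r|x_i+y_i|$ on a rectangle that has not been split;
- nonnegative on a quadrant where $x_iy_i\ge0$;
- $-r\min\{|x_i|,|y_i|\}$ on a quadrant where $x_iy_i\le0$, which we call *negative*.

Follow the children that correspond to one octant of the cube, and group the indices as $\{1,2\}$ and $\{3,4\}$. A group with at most one split rectangle contributes at least $0$. It contributes at least $r|t|$ if exactly one rectangle is split and its quadrant is negative. A group with both rectangles split contributes at least $-r|t|$.

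Split rectangles $1$ and $3$ at the origin. In six of the eight octants, at least one of the two quadrants is negative. If that of rectangle $3$ is negative, split rectangle $2$ and then $4$. Otherwise split rectangle $4$ and then $2$. Before each of the four splits, the origin minimizes the relaxed objective. There the unsplit rectangles have the largest term in (2), namely $r^2$. So all these splits obey the rule of [1].

With ties resolved in this way, each regular box has six regular descendants of half its size. A regular box has $v(B)=-4r^2$. The original algorithm then needs at least $c\,\epsilon^{-\log_46}$ nodes, where $\log_46>1.29$, whereas $W(\epsilon)=\epsilon^{-1-o(1)}$.

**Extensions.** The proofs of Theorems 1 and 2 use only the convexity and continuity of $\phi-q$. The sum $f(x)+g(y)$ may therefore be replaced by any continuous, jointly convex function. Any quadratic program over a polytope is covered as well, by writing $x^TQx$ as $x^Ty$ with the joint constraint $y=Qx$. The value of $\tau$ refers to the formulation chosen.

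The lower bounds concern boxes and the bounds $v(B)$. They do not apply to stronger relaxations or to other kinds of branching. The upper bounds are asymptotic statements about a fixed problem, their constants grow rapidly with $n$, and we have not tested the procedures numerically. We leave open whether the factor $\epsilon^{-o(1)}$ in Theorem 2 can be replaced by a power of $\log(1/\epsilon)$, and what replaces (5) when the feasible set is curved.
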